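\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\mA}{\mathsf A}
\newcommand{\mB}{\mathsf B}
\newcommand{\mI}{\mathsf I}
\newcommand{\mS}{\mathsf\Sigma}
\newcommand{\bn}{\mathbf n}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\ud}{u^\dagger}
\newcommand{\pO}{\partial\Omega}

\title{Recovering Rough Conductivities with a Linearized Model:\\ Consistency of Model Error Updating in the Calder\'on Problem}
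\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electrical impedance tomography is often carried out with a linearized forward map, the linearization error being treated as additional noise. We ask whether the true conductivity can be recovered in this way. We work in the continuum model, linearize once at a constant conductivity, and give the log-conductivity a Whittle--Mat\'ern prior conditioned to a H\"older ball of arbitrary radius. The H\"older exponent is slightly below the smoothness of the field, and exceeds one in dimensions three and higher. For almost every conductivity drawn from this prior, we prove that the non-Gaussian model error update of Calvetti, Dunlop, Somersalo and Stuart is consistent when the number $K$ of boundary inputs grows and the noise level is $K^{-p}$, $p>1$. Consistency is uniform in the number of iterations, and both the first iterate and the limit contract at a logarithmic rate. The contrast need not be small.

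The proof rests on a new uniqueness and stability theorem for the Calder\'on problem. Almost surely, a draw from the prior is determined within its H\"older class by its Dirichlet-to-Neumann map \emph{modulo} smoothing operators and linearized data of perturbations in that class. This is false for smooth conductivities. We also show that the non-Gaussian form of the update is essential: with the same prior and data, the Gaussian enhanced error model fails to contract for every choice of affine approximate model.
\end{abstract}

\section{Introduction}

When an accurate forward model is replaced by a cheap one, the difference between the two depends on the unknown. The approximation error approach disregards this dependence and treats the difference as independent noise with a computable distribution. The device is successful in practice, but it has an evident weakness. A wrong parameter, together with a plausible model error, may explain the data as well as the true parameter does. Such confounding is familiar from the statistical study of model discrepancy \cite{KO,BO}, and better data do not in general remove it.

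The question is particularly sharp in electrical impedance tomography (EIT) with a linearized model. The unknown is a function, the problem is severely ill-posed, and at large contrast the model error is as large as the signal. In this article we show that confounding nevertheless almost surely fails to occur under Whittle--Mat\'ern priors. The reason is that their draws are rough up to the boundary.

\subsection{Background}

The enhanced error model of Kaipio and Somersalo \cite{KS} fits a Gaussian to the distribution of the model error under the prior. Calvetti, Ernst and Somersalo \cite{CES} proposed to refit it as information about the unknown accumulates. Calvetti, Dunlop, Somersalo and Stuart \cite{CDSS} formulated an iteration which makes no Gaussian approximation. They proved its convergence for linear Gaussian problems with small model error, and reported accurate EIT reconstructions from a particle implementation based on a single linearization. Their evidence that the truth is captured is numerical.

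Later work includes an implementation by transport maps \cite{Casfor}, a deterministic correction scheme analyzed as a fixed point iteration \cite{Arjas}, and studies of the choice of linear model \cite{NPVK} and of the Gaussian parameters \cite{SH}. Posterior contraction is known for several nonlinear problems when the model error vanishes sufficiently fast in the limit \cite{SS}. In our setting the model error stays of order one.

With the exact model, EIT is Calder\'on's problem \cite{Cal}. The Dirichlet-to-Neumann (DN) map determines the conductivity \cite{SU87,AP}, with logarithmic stability \cite{Ale,BFR,CGR}. Abraham and Nickl \cite{AN} obtained a logarithmic rate for the exact posterior in dimensions $d\ge3$, and showed that it is minimax optimal up to the exponent. For a smooth conductivity, the DN map modulo smoothing operators carries only the Taylor series at the boundary \cite{SU88}.

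As for linearization, it preserves the outer shape of suitable inclusions \cite{HS}. For radial conductivities, nonlinear data can be reproduced exactly by the linearized model, through the Born approximation \cite{DMMN}; see \cite{CMMS} for the non-radial case. From the present viewpoint this is an instance of confounding. Obstructions to recovering random coefficients from averaged DN maps are given in \cite{Car}.

Two ideas from other fields guide our proof. The first is the paraproduct principle \cite{Bony} that the rough part of a solution is, to leading order, a multiple of the rough part of the coefficient. The second, from rough path theory, is that the multiplier is uniquely determined when the driving signal is truly rough \cite{HP,FS}. Roughness of a random coefficient has also been used in inverse scattering \cite{LPS}, where the object recovered is a parameter of its covariance.

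\subsection{Our Contribution}

We use the continuum model of EIT and the H\"older classes and priors of Section \ref{sec:form}.
\begin{itemize}
\item We prove that a conductivity which is rough at the boundary, and whose square root is not harmonic, is stably determined in its H\"older class by its DN map modulo smoothing operators and linearized data (Theorem \ref{thm:stab}). Whittle--Mat\'ern draws satisfy both conditions almost surely. Thus the singularities of the DN map alone determine a typical conductivity throughout the interior.
\item We deduce that the iteration of \cite{CDSS}, with the linearized model and a Whittle--Mat\'ern prior conditioned to a ball, recovers almost every conductivity in the small noise limit (Theorem \ref{thm:cons}). The rate is logarithmic for polynomially many iterations and for the limit, and at worst doubly logarithmic over all iterations.
\item We show that a Gaussian model for the error extracts only a bounded amount of information about each smooth interior perturbation, however accurate and numerous the measurements are. Hence the enhanced error model with an affine forward map is inconsistent in the same setting (Theorem \ref{thm:gauss}).
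\end{itemize}

\subsection{Outline}

Section \ref{sec:form} describes the models, the prior and the algorithms. The uniqueness and stability theorem is proved in Section \ref{sec:ident}, and is applied to the iteration in Section \ref{sec:cons}. Gaussian error models are treated in Section \ref{sec:gauss}, and we conclude in Section \ref{sec:conc}. The appendix collects elliptic estimates of a classical nature.

\section{Problem Formulation}\label{sec:form}

We define the two forward maps in Subsection \ref{ssec:models}, the prior and data in Subsection \ref{ssec:prior}, and the two treatments of the model error in Subsection \ref{ssec:alg}. Throughout, $C$ and $c$ denote positive constants which may change from line to line, also when they appear as exponents.

\begin{assumptions}\label{ass}
\begin{enumerate}[(i)]
\item $\Omega\subset\R^d$, $d\ge2$, is a bounded domain with smooth connected boundary and outer normal $\bn$.
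\item The exponent $\beta>0$ is not an integer, and $\beta>1$ if $d\ge3$. We put $\alpha=\min(\beta,1)$ and $\tau=\beta+\alpha/4$, and fix an integer $\kappa>2\beta+d+1$.
\item The smoothness $\nu$ of the prior satisfies $\beta<\nu<\tau$.
\end{enumerate}
\end{assumptions}

These assumptions are in force in the whole article. A suitable $\beta$ exists for every $\nu>0$ if $d=2$, and for every $\nu>1$ if $d\ge3$. We write $C^\beta=C^\beta(\overline\Omega)$.

\subsection{Accurate vs. Linearized Model}\label{ssec:models}

For $u\in C^\beta$ let $\gamma=e^u$, and let $v_u^g$ solve
\[
\nabla\cdot(\gamma\nabla v)=0\ \text{ in }\Omega,\qquad v=g\ \text{ on }\pO .
\]
The DN map is $\Lambda_ug=\gamma\partial_\bn v_u^g$, so that $\Lambda_0$ corresponds to the Laplacian. It is symmetric and satisfies
\begin{equation}\label{eq:ale}
\langle(\Lambda_u-\Lambda_{u'})g,g'\rangle=\int_\Omega(e^u-e^{u'})\nabla v_u^g\cdot\nabla v_{u'}^{g'} .
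\end{equation}
Its derivative at $u=0$ is the linear map $\mA$ given by
\[
\langle(\mA h)g,g'\rangle=\int_\Omega h\,\nabla v_0^g\cdot\nabla v_0^{g'} .
\]
Let $\|T\|_s$ be the norm of an operator $T:H^s(\pO)\to H^{-s}(\pO)$. By \eqref{eq:ale}, $\|\Lambda_u-\Lambda_{u'}\|_{1/2}\le C\|u-u'\|_\infty$ on bounded sets. In the other direction we use the following result, proved in \cite{BFR} for $d=2$ and in \cite{CGR} for $d\ge3$. For every $R$ there are $C,\delta>0$ such that, if $\|u\|_{C^\beta},\|u'\|_{C^\beta}\le R$ and $0<\epsilon\le1/2$,
\begin{equation}\label{eq:log}
\|\Lambda_u-\Lambda_{u'}\|_{1/2}\le\epsilon\quad\Longrightarrow\quad\|u-u'\|_\infty\le C|\log\epsilon|^{-\delta}.
\end{equation}

\subsection{The Prior and the Data}\label{ssec:prior}

Let $U$ be a centered Whittle--Mat\'ern field on $\R^d$, with spectral density proportional to $(1+\lambda^2|\xi|^2)^{-\nu-d/2}$. Its amplitude and correlation length are arbitrary. The EIT example in \cite{CDSS} uses a discrete version of the case $d=2$, $\nu=1$. Draws of $U$ are locally $C^{\beta'}$ for all $\beta'<\nu$, and the Cameron--Martin norm $\|\cdot\|_U$ is equivalent to the norm of $H^{\nu+d/2}(\R^d)$. For each nonzero $h$ in this space,
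\begin{equation}\label{eq:line}
U=\xi\,h/\|h\|_U+U',\qquad \xi\text{ standard normal and independent of }U'.
\end{equation}

To impose an a priori bound, fix an orthonormal basis of compactly supported $C^\kappa$ wavelets, with the scaling functions included in level $0$. Let $\|U\|_*$ be the supremum of $2^{j(\beta+d/2)}|\langle U,h\rangle|$ over $j\ge0$ and over the basis functions $h$ of level $j$ whose support meets $\overline\Omega$. This quantity controls the $C^\beta$ norm on $\overline\Omega$, and is controlled by the $C^\beta$ norm on a large ball \cite{Mey}. Fix any $R_0>0$. The \emph{prior} $\mu_0$ is the law of $U|_{\overline\Omega}$ conditioned on the event $\|U\|_*\le R_0$, which has positive probability. It is carried by a closed ball $\cK$ of $C^\beta$.

Fix $s>d/2$. Let $e_1,e_2,\dots$ be the Laplace--Beltrami eigenfunctions of $\pO$, in order of increasing eigenvalue and orthonormal in $H^s(\pO)$. Put $\Pi T=(\langle Te_j,e_k\rangle)_{j,k\le K}$, and let $|\cdot|$ be the Euclidean norm on $\R^{K\times K}$. Weyl's law gives, uniformly in $K$,
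\begin{equation}\label{eq:weyl}
|\Pi T|\le C\|T\|_{1/2},\qquad \|T\|_s\le|\Pi T|+CK^{-1/2}\|T\|_{1/2}.
\end{equation}
The accurate model, the approximate model and the model error are
\[
F(u)=\Pi\Lambda_u,\qquad f(u)=\Pi(\Lambda_0+\mA u),\qquad M=F-f .
\]
The data are $b=F(\ud)+\varepsilon$, where the entries of $\varepsilon$ are independent $N(0,\sigma^2)$ variables, independent of $\ud$.

\subsection{The Two Error Models}\label{ssec:alg}

Both models write $b=f(u)+m+\varepsilon$ and regard $m$ as independent of $u$. The \emph{enhanced error model} takes $m$ to be Gaussian, with the mean $\overline m$ and covariance $\mS$ of $M(u)$ under the prior. Its posterior is proportional to
\begin{equation}\label{eq:eem}
\exp\Big(-\tfrac12\big|(\mS+\sigma^2\mI)^{-1/2}(b-f(u)-\overline m)\big|^2\Big)\,\mu_0(du).
\end{equation}
The algorithm of \cite{CDSS} uses instead the full law of $M(z)$, with $z$ drawn from the current posterior.

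\medskip\noindent
\textbf{Algorithm (Model error updating).} Starting from the prior $\mu_0$, set $\mu_{\ell+1}=\cT\mu_\ell$, where
\begin{equation}\label{eq:update}
(\cT\mu)(du)=\frac{\mu_0(du)}{Z(\mu)}\int w(u,z)\,\mu(dz),\qquad
w(u,z)=\exp\Big(-\frac{|b-f(u)-M(z)|^2}{2\sigma^2}\Big),
\end{equation}
and $Z(\mu)\le1$ is the normalizing constant. In the particle version \cite[Section 4.2]{CDSS}, $\mu_0^N$ and $\mu^N_{\ell+1}$ are the empirical measures of $N$ independent draws from $\mu_0$ and from $\cT\mu_\ell^N$, respectively.

\section{Identifiability in the Presence of Model Error}\label{sec:ident}

The residual in \eqref{eq:update} is
\begin{equation}\label{eq:res}
b-f(u)-M(z)=\Pi\big(\Lambda_{\ud}-\Lambda_z-\mA(u-z)\big)+\varepsilon .
\end{equation}
We must therefore decide whether a difference of two DN maps can be imitated by the linearized model. The answer is stated in Subsection \ref{ssec:state}. Subsection \ref{ssec:probe} computes the response to oscillating boundary data, Subsection \ref{ssec:proof} proves the theorem, and Subsection \ref{ssec:typ} verifies its hypotheses for draws from the prior.

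\subsection{Uniqueness and Stability}\label{ssec:state}

Fix a nonzero radial $\psi\in C_c^\infty(\R^{d-1})$, supported in $\{|t|<1/2\}$, whose moments of order less than $\kappa$ vanish. Near $x\in\pO$, write $\pO$ as a graph over its tangent plane, with coordinate $t$. For small $\rho>0$ define the boundary function $\phi_x$ by
\[
\phi_x\,dS=\rho^{1-d}\psi(t/\rho)\,dt .
\]
Define $g_x$ in the same way from a nonnegative radial bump of integral one. Let $\Phi_x$ be the harmonic extension of $\phi_x$, and put
\[
W_x(u)=\int_\Omega u(z)\;\bn(x)\cdot\nabla\Phi_x(z)\,dz .
\]
This is a boundary wavelet coefficient of $u$ at the point $x$ and the scale $\rho$. We suppress $\rho$ in the notation. We shall see that $|W_x(u)|\le C\rho^\beta$ for $u\in C^\beta$, and roughness means that this bound is not far from sharp.

\begin{definition}
A function $u\in C^\beta$ is \emph{rough} if there is $\eta>0$ such that, for all sufficiently small $\rho=2^{-j}$, every point of $\pO$ lies within distance $\rho^\eta$ of the set
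\[
X_\rho=\{x\in\pO:\ |W_x(u)|\ge\rho^\tau\}.
\]
It is \emph{admissible} if it is rough and $e^{u/2}$ is not harmonic in $\Omega$.
\end{definition}

\begin{theorem}\label{thm:stab}
Let Assumptions \ref{ass} hold, let $s\ge1/2$ and $R>0$, and let $\ud$ be admissible with $\|\ud\|_{C^\beta}\le R$. There are $C,\theta,\delta>0$, with $\delta$ independent of $\ud$, for which the following holds. Let $\|u\|_{C^\beta},\|h\|_{C^\beta}\le R$, and let $S$ be an integral operator whose kernel has norm at most $R$ in $C^{2\beta+1}(\pO\times\pO)$. If $0<\epsilon\le1/2$ and
\[
\|\Lambda_{\ud}-\Lambda_u-\mA h-S\|_s\le\epsilon,
\]
then
\[
\|\Lambda_{\ud}-\Lambda_u\|_{1/2}\le C\epsilon^\theta,\qquad \|u-\ud\|_\infty\le C|\log\epsilon|^{-\delta}.
\]
If $S=0$, then also $\|h\|_\infty\le C|\log\epsilon|^{-\delta}$.

In particular, if $u,h\in C^\beta$ and $\Lambda_{\ud}-\Lambda_u-\mA h$ is a smoothing operator, then $u=\ud$.
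\end{theorem}

Only $\ud$ is assumed to be admissible. The next result shows that admissible functions are prevalent in $C^\beta$, in the sense of \cite{HSY}, and have full $\mu_0$-measure.

\begin{proposition}\label{prop:typ}
For every fixed $u_0\in C^\beta$, the function $u_0+U|_{\overline\Omega}$ is almost surely admissible.
\end{proposition}

Taking $h=0$, we see that a typical conductivity remains identifiable when an unknown smoothing operator is added to the data, as an additive discrepancy in the sense of \cite{KO}. The following examples explain the two hypotheses.

\begin{example}[Smooth conductivities]
If $\ud$ is smooth and $u-\ud\in C_c^\infty(\Omega)$, then $\Lambda_{\ud}-\Lambda_u$ is smoothing. So the conclusion fails at every smooth $\ud$.
\end{example}

\begin{example}[Harmonic square roots]
Let $\zeta>0$ be harmonic and smooth on $\overline\Omega$. The DN map of the conductivity $\zeta^2$ is $g\mapsto\zeta\Lambda_0(\zeta g)-g\zeta\Lambda_0\zeta$, which is quadratic in $\zeta$. Hence the DN maps of $(\zeta+1)^2$ and $\zeta^2$ differ by exactly $\mA(2\zeta+1)$. By uniform approximation this holds for every positive harmonic $\zeta\in C^\beta$, however rough its boundary values.
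\end{example}

\subsection{The Response to Oscillating Data}\label{ssec:probe}

Let $P_u(z,y)$ be the Poisson kernel, and let $-k_u(x,y)$ be the kernel of $\Lambda_u$ off the diagonal. Their standard properties are listed in the appendix. The next lemma contains the mechanism behind Theorem \ref{thm:stab}. In a smooth medium an oscillating voltage produces almost no field far from its support. A rough medium converts a small part of it into a point source, whose field crosses the whole body. By \eqref{eq:b}, a second oscillating probe detects this field. By \eqref{eq:d}, the linearized model cannot reproduce the effect, which involves the medium twice.

\begin{lemma}\label{lem:resp}
Let $\|u\|_{C^\beta},\|h\|_{C^\beta}\le R$. Let $x,y\in\pO$, $|x-y|\ge r$ and $100\rho\le r\le1$. Then
\begin{align}
\langle\Lambda_ug_y,\phi_x\rangle&=-W_x(u)\,k_u(x,y)+O(r^{-C}\rho^{\beta+\alpha}),\label{eq:a}\\
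\langle\Lambda_u\phi_y,\phi_x\rangle&=-W_x(u)W_y(u)\,k_u(x,y)+O(r^{-C}\rho^{2\beta+\alpha}),\label{eq:b}\\
\langle(\mA h)g_y,\phi_x\rangle&=-W_x(h)\,k_0(x,y)+O(r^{-C}\rho^{\beta+\alpha}),\label{eq:c}\\
\langle(\mA h)\phi_y,\phi_x\rangle&=O(r^{-C}\rho^{2\beta+\alpha}).\label{eq:d}
\end{align}
\end{lemma}

We first record two properties of the probes:
\begin{gather}
\Big|\int_{\pO}\phi_x\,g\,dS\Big|\le C\rho^t\|g\|_{C^t},\qquad 0\le t\le\kappa,\label{eq:mom}\\
|\Phi_x(z)|+|\nabla\Phi_x(z)|\le C\rho^\kappa(\rho+|z-x|)^{-d-\kappa}.\label{eq:decay}
\end{gather}
The first follows from Taylor's theorem, and involves $g$ only near the support of $\phi_x$. For $|z-x|\ge2\rho$, the second follows by applying the first to $P_0(z,\cdot)$ and $\nabla_zP_0(z,\cdot)$. For $|z-x|<2\rho$ it follows from the maximum principle and the rescaled boundary gradient estimate.

\begin{lemma}\label{lem:comm}
Let $a$ range over a bounded subset of $C^\beta$, and let $V\in C^{1+\beta}(\overline\Omega)$ vanish on $\pO$. Then
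\begin{gather*}
W_x(a)=O(\rho^\beta),\qquad W_x(e^a)=e^{a(x)}W_x(a)+O(\rho^{\beta+\alpha}),\\
\int_\Omega a\,\nabla V\cdot\nabla\Phi_x=W_x(a)\,\partial_\bn V(x)+O\big(\rho^{\beta+\alpha}\|V\|_{C^{1+\beta}}\big).
\end{gather*}
\end{lemma}

\begin{proof}
For a polynomial vector field $X$, let $\pi$ solve $\Delta\pi=\nabla\cdot X$ with zero boundary values. Since $\Phi_x$ is harmonic and $X-\nabla\pi$ is divergence free,
\[
\int_\Omega X\cdot\nabla\Phi_x=\int_{\pO}\phi_x\,(X-\nabla\pi)\cdot\bn\,dS=O(\rho^\kappa).
\]
Together with \eqref{eq:decay}, this gives the following rule. If a vector field $X$ differs by $O(|z-x|^t)$, $t<\kappa$, from a polynomial with bounded degree and coefficients, then $\int X\cdot\nabla\Phi_x=O(\rho^t)$. The first claim follows.

Suppose that $a_1,a_2\in C^\beta$ vanish at $x$, and let $p_1,p_2$ be their Taylor polynomials there. Then
\[
a_1a_2-p_1p_2=(a_1-p_1)a_2+p_1(a_2-p_2)=O(|z-x|^{\beta+\alpha}),
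\]
so the rule applies to such products with $t=\beta+\alpha$. The function $e^a-e^{a(x)}-e^{a(x)}(a-a(x))$ is such a product, which proves the second claim. For the third, write
\[
a\nabla V=(a-a(x))(\nabla V-\nabla V(x))+a\nabla V(x)+a(x)\nabla V-a(x)\nabla V(x),
\]
and integrate against $\nabla\Phi_x$. The rule bounds the first and last terms. The third gives zero, since $V\in H^1_0(\Omega)$. The second gives the main term, since $\nabla V(x)=\partial_\bn V(x)\,\bn(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:resp}]
Let $v$ solve $\nabla\cdot(\gamma\nabla v)=0$ in $\Omega\cap B(x,r/2)$ and vanish on $\pO\cap B(x,r/2)$. We claim that
\begin{equation}\label{eq:local}
\int_{\pO}\phi_x\,\gamma\partial_\bn v\,dS=W_x(u)\,(\gamma\partial_\bn v)(x)+O\big(r^{-C}\rho^{\beta+\alpha}\sup|v|\big),
\end{equation}
the supremum being taken over $\Omega\cap B(x,r/2)$. Let $\chi$ be a cutoff equal to one on $B(x,r/8)$ and supported in $B(x,r/4)$. The left side equals
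\[
\int\gamma\nabla v\cdot\nabla(\chi\Phi_x)=\int\gamma\nabla(\chi v)\cdot\nabla\Phi_x+\int\gamma\,(\Phi_x\nabla v-v\nabla\Phi_x)\cdot\nabla\chi .
\]
By Schauder's estimate, the $C^{1+\beta}$ norm of $v$ on $\Omega\cap B(x,r/4)$ is at most $Cr^{-C}\sup|v|$. By \eqref{eq:decay}, the last integral is $O(r^{-C}\rho^\kappa\sup|v|)$. Lemma \ref{lem:comm} with $V=\chi v$ now gives \eqref{eq:local}.

For \eqref{eq:a}, take $v=v_u^{g_y}$. Then $\sup|v|\le Cr^{1-d}$, and the H\"older continuity of $k_u$ gives $(\gamma\partial_\bn v)(x)=-k_u(x,y)+O(r^{-C}\rho^\alpha)$.

For \eqref{eq:b}, take $v=v_u^{\phi_y}$. If $z\in\Omega\cap B(x,r/2)$, then $P_u(z,\cdot)$ has $C^\beta$ norm at most $Cr^{-C}$ near $y$. Hence $\sup|v|\le Cr^{-C}\rho^\beta$ by \eqref{eq:mom}. Next apply \eqref{eq:local} at the point $y$ to the solution $P_u(\cdot,x)$, whose conormal derivative is $-k_u(\cdot,x)$. This gives
\[
(\gamma\partial_\bn v)(x)=-\int k_u(x,\cdot)\,\phi_y\,dS=-W_y(u)k_u(x,y)+O(r^{-C}\rho^{\beta+\alpha}).
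\]
Substituting both facts in \eqref{eq:local}, and using $W_x(u)=O(\rho^\beta)$, proves \eqref{eq:b}.

For \eqref{eq:c}, split $v=v_0^{g_y}$ as $\chi v+(1-\chi)v$. By Lemma \ref{lem:comm}, the first part gives the stated expression. Since $|v|+|\nabla v|\le C\rho^{-d}$, the second contributes $O(r^{-C}\rho^{\kappa-d})$ by \eqref{eq:decay}. Finally, \eqref{eq:decay} gives $|\nabla\Phi_x||\nabla\Phi_y|\le Cr^{-C}\rho^{\kappa-d}$ throughout $\Omega$. As $\kappa-d>2\beta+1$, this proves \eqref{eq:c} and \eqref{eq:d}.
\end{proof}

\subsection{Recovery of the Boundary Kernel}\label{ssec:proof}

The second hypothesis on $\ud$ enters through the following lemma. Put $Q=k_{\ud}/k_0$. Off the diagonal this function is positive, symmetric and continuous.

\begin{lemma}\label{lem:rank}
If $e^{\ud/2}$ is not harmonic, there are four distinct points $x_1,x_2,y_1,y_2\in\pO$ with $\det\big(Q(x_i,y_j)\big)_{i,j}\ne0$.
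\end{lemma}

\begin{proof}
Suppose that all these determinants vanish. For distinct $x,y,y'$, the positive number $\zeta(x)$ defined by
\[
\zeta(x)^2=Q(x,y)Q(x,y')/Q(y,y')
\]
is then independent of $y$ and $y'$, and $Q(x,y)=\zeta(x)\zeta(y)$. In particular $\zeta\in C^\beta(\pO)$. Extend $\zeta$ harmonically to a positive function in $C^\beta$, and let $\tilde u=2\log\zeta$. A direct computation and the maximum principle show that $v_{\tilde u}^g=v_0^{\zeta g}/\zeta$. Differentiating at a boundary point outside the support of $g$, we obtain
\[
k_{\tilde u}(x,y)=\zeta(x)\zeta(y)k_0(x,y)=k_{\ud}(x,y).
\]
Thus $\Lambda_{\tilde u}=\Lambda_{\ud}$ by Lemma \ref{lem:kernel}, and $\tilde u=\ud$ by \eqref{eq:log}. So $e^{\ud/2}=\zeta$ is harmonic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
We may assume that $\epsilon$ is small. Let $\rho$ be the largest number of the form $2^{-j}$ not exceeding $\epsilon^{1/(2s+2d+2\beta+1)}$. The functions $\phi_x$ and $g_x$ are bounded in $L^1$ and have $H^s$ norm $O(\rho^{-s-d})$. Using \eqref{eq:mom} to bound the contribution of $S$, we find that
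\[
\langle(\Lambda_{\ud}-\Lambda_u-\mA h)g,\phi_x\rangle=O(\rho^{2\beta+1})\qquad\text{for }g=g_y\text{ and }g=\phi_y .
\]
Let $X_\rho$ be the set associated with $\ud$, and for $x\in X_\rho$ put
\[
a(x)=W_x(u)/W_x(\ud),\qquad e(x)=W_x(h)/W_x(\ud).
\]
We insert Lemma \ref{lem:resp} and divide by $W_x(\ud)$, or by $W_x(\ud)W_y(\ud)$. Since $2\beta+\alpha-2\tau=\alpha/2$, we obtain, for $x,y\in X_\rho$ with $|x-y|\ge r\ge100\rho$,
\begin{align}
k_{\ud}(x,y)&=a(x)k_u(x,y)+e(x)k_0(x,y)+O(r^{-C}\rho^{\alpha/2}),\label{eq:one}\\
k_{\ud}(x,y)&=a(x)a(y)k_u(x,y)+O(r^{-C}\rho^{\alpha/2}).\label{eq:two}
\end{align}

We show that these relations force $a$ to be close to one. Take the four points of Lemma \ref{lem:rank}. For small $\rho$ we can move them into $X_\rho$ while keeping $|\det(Q(x_i,y_j))|\ge c$ and keeping their mutual distances at least $2r_0$, where $r_0>0$ is fixed. Multiply \eqref{eq:one} by $a(y)$ and subtract \eqref{eq:two}, which eliminates $k_u$. After division by $(1+|a(y)|)k_0(x,y)$ we get, for $x,y\in X_\rho$ with $|x-y|\ge r_0$,
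\begin{equation}\label{eq:rankone}
a_1(y)Q(x,y)=e(x)a_2(y)+O(\rho^{\alpha/2}),\qquad a_1=\frac{a-1}{1+|a|},\quad a_2=\frac{a}{1+|a|}.
\end{equation}
The matrix $(a_1(y_j)Q(x_i,y_j))$ is bounded, and lies within $O(\rho^{\alpha/2})$ of a matrix of rank at most one. Taking determinants gives $|a_1(y_1)a_1(y_2)|\le C\rho^{\alpha/2}$. Hence $|a_1(y_j)|\le C\rho^{\alpha/4}$ for one index $j$, and for this index $a_2(y_j)\ge1/4$. By \eqref{eq:rankone},
\[
|e(x_1)|+|e(x_2)|\le C\rho^{\alpha/4}.
\]
Any $y\in X_\rho$ has distance at least $r_0$ from one of the points $x_i$, and then $Q(x_i,y)\ge c$. Using \eqref{eq:rankone} once more gives $|a_1(y)|\le C\rho^{\alpha/4}$. Therefore $|a-1|\le C\rho^{\alpha/4}$ on $X_\rho$.

Now \eqref{eq:two}, the density of $X_\rho$ and the H\"older continuity of the kernels give
\[
|k_{\ud}(x,y)-k_u(x,y)|\le Cr^{-C}(\rho^{\alpha/4}+\rho^{\alpha\eta})
\]
for all $x,y\in\pO$ with $|x-y|\ge r\ge C(\rho+\rho^\eta)$. We take $r$ to be a sufficiently small positive power of $\rho$. Lemma \ref{lem:kernel} yields $\|\Lambda_{\ud}-\Lambda_u\|_{1/2}\le C\epsilon^\theta$, and \eqref{eq:log} yields the bound on $u-\ud$. If $S=0$, then $\|\mA h\|_s\le\epsilon+C\epsilon^\theta$, and Lemma \ref{lem:lin} bounds $h$. The last assertion follows by taking $R$ large and letting $\epsilon\to0$.
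\end{proof}

\subsection{Draws from the Prior}\label{ssec:typ}

\begin{proof}[Proof of Proposition \ref{prop:typ}]
We first show that $\operatorname{Var}W_x(U)\ge c\rho^{2\nu}$, uniformly in $x$, for small $\rho$. Rotate coordinates so that $\bn(x)$ is a fixed vector. The harmonic functions $\rho^{d-1}\Phi_x(x+\rho\,\cdot)$ are uniformly bounded, together with their gradients. Any limit of them as $\rho\to0$, with $x$ allowed to vary, is the bounded harmonic extension $\Psi$ of $\psi$ to a half-space. Thus they converge to $\Psi$ on compact subsets of the open half-space, uniformly in $x$.

Since $\Psi$ decays at infinity and $\psi\ne0$, its derivative in the direction $\bn(x)$ is not identically zero. Choose a test function $\chi$ in the open half-space which is not orthogonal to this derivative, and let $h=\chi((\cdot-x)/\rho)$. Then $|W_x(h)|\ge c$ and $\|h\|_U\le C\rho^{-\nu}$. Hence
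\[
\operatorname{Var}W_x(U)\ge W_x(h)^2/\|h\|_U^2\ge c\rho^{2\nu}.
\]

The variable $W_x(u_0+U)$ is Gaussian, so $\mathbb P(x\notin X_\rho)\le C\rho^{\tau-\nu}$. By Fubini's theorem, Markov's inequality and the Borel--Cantelli lemma, almost surely $\pO\setminus X_\rho$ has measure at most $\rho^{(\tau-\nu)/2}$ for all small $\rho=2^{-j}$. For small $\rho$ it then contains no surface ball of radius $\rho^\eta$, where $\eta=(\tau-\nu)/(2d)$. This proves roughness.

Finally, fix a nonzero $h\in C_c^\infty(\Omega)$. For given $u$, the functions $e^{(u+th)/2}$, $t\in\R$, are distinct and have the same boundary values. At most one of them is harmonic. By \eqref{eq:line}, $e^{(u_0+U)/2}$ is harmonic with probability zero.
\end{proof}

\section{The Non-Gaussian Case}\label{sec:cons}

We return to the iteration \eqref{eq:update}. Theorem \ref{thm:stab} shows that $w(u,z)$ is very small unless $u$ and $z$ are both close to $\ud$. What remains is to bound the normalizing constants from below.

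\begin{theorem}\label{thm:cons}
Let Assumptions \ref{ass} hold, let $\ud\sim\mu_0$, and let $\sigma=K^{-p}$ with $p>1$ fixed. There is $\delta>0$ such that, almost surely, the following hold for all sufficiently large $K$.
\begin{enumerate}[(i)]
\item If $\mu=\mu_\ell$ with $1\le\ell\le K^{p-1}$, or if $\mu$ is a fixed point of $\cT$, then
\[
\mu\big(\|u-\ud\|_\infty>(\log\sigma^{-1})^{-\delta}\big)\le e^{-K}.
\]
\item For every $\ell\ge1$,
\[
\mu_\ell\big(\|u-\ud\|_\infty>(\log\log\sigma^{-1})^{-\delta}\big)\le e^{-K}.
\]
\end{enumerate}
Moreover, let $N=N(K)\to\infty$ at any speed. For fixed $\ell\ge1$ and $\omega>0$, we have $\mu^N_\ell(\|u-\ud\|_\infty>\omega)\to0$ in probability as $K\to\infty$.
\end{theorem}

\begin{remark}
Since $\cK$ is bounded, the posterior means converge at the same rates. For fixed data, $w$ is bounded above and below on $\cK\times\cK$. Birkhoff's theorem on positive kernels \cite{Bir} then shows that $\mu_\ell$ converges to the unique fixed point of $\cT$, so (i) covers the limit of the iteration.
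\end{remark}

\begin{proof}
Write $\cE(\mu)=-\sigma^2\log Z(\mu)\ge0$.

\emph{Step 1: two events.} Partition $\cK$ into cells, according to the cube of side $\sigma$ in a grid of $\R^{2K^2}$ which contains $(f(u),M(u))$. There are at most $(C/\sigma)^{2K^2}$ cells. Let $D$ be the cell containing $\ud$. The probability that $\mu_0(D)<\sigma^{3K^2}$ is at most $(C^2\sigma)^{K^2}$, and the probability that $|\varepsilon|>2\sigma K$ is at most $e^{-cK^2}$. By the Borel--Cantelli lemma we may assume from now on that
\[
\mu_0(D)\ge\sigma^{3K^2},\qquad|\varepsilon|\le2\sigma K .
\]
Using \eqref{eq:weyl}, we then have for $u\in D$
\begin{equation}\label{eq:cell}
|b-f(u)-M(z)|\le\begin{cases}4\sigma K,& z\in D,\\ 3\sigma K+C\|z-\ud\|_\infty,& z\in\cK.\end{cases}
\end{equation}
By Proposition \ref{prop:typ} we may also assume that $\ud$ is admissible. The constants below may depend on $\ud$.

\emph{Step 2: one update.} There is a deterministic $\delta_0>0$ such that, for every probability measure $\mu$ on $\cK$ with $\cE(\mu)+K^{-1}\le c$,
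\begin{equation}\label{eq:onestep}
(\cT\mu)\Big(\|u-\ud\|_\infty>C\big|\log\big(\cE(\mu)+K^{-1}\big)\big|^{-\delta_0}\Big)\le e^{-K}.
\end{equation}
Indeed, put $t^2=2\cE(\mu)+2/K$. Suppose that $u,z\in\cK$ and $|b-f(u)-M(z)|\le t$. By \eqref{eq:res} and \eqref{eq:weyl},
\[
\|\Lambda_{\ud}-\Lambda_z-\mA(u-z)\|_s\le t+2K^{1-p}+CK^{-1/2}\le Ct^{\min(1,2p-2)}.
\]
Theorem \ref{thm:stab} bounds both $z-\ud$ and $u-z$, so $u$ lies outside the event in \eqref{eq:onestep}. On that event, therefore, $w(u,z)\le e^{-t^2/2\sigma^2}$ for all $z\in\cK$. Its probability is at most
\[
Z(\mu)^{-1}e^{-t^2/2\sigma^2}=e^{-1/(K\sigma^2)}\le e^{-K}.
\]

\emph{Step 3: the normalizing constants.} Let $n=\lceil K^{p-1}\rceil$ and $\epsilon_K=K^{1-p}\log K$. For $j\ge0$,
\[
\prod_{i=j}^{j+n-1}Z(\mu_i)=\int\mu_j(dz_0)\prod_{i=1}^nw(z_i,z_{i-1})\,\mu_0(dz_i).
\]
Restricting $z_1,\dots,z_n$ to $D$ and using \eqref{eq:cell}, we obtain
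\begin{equation}\label{eq:window}
\mu_j(\|z-\ud\|_\infty\le\omega)\ge\tfrac12\quad\Longrightarrow\quad\sum_{i=j}^{j+n-1}\cE(\mu_i)\le C(\omega^2+\epsilon_K).
\end{equation}
For $j=0$ we may restrict $z_0$ to $D$ as well, and the sum is then at most $C\epsilon_K$. If $\mu$ is a fixed point, then $\mu(D)>0$ and
\[
Z(\mu)\mu(D)\ge e^{-8K^2}\mu_0(D)\mu(D),
\]
so again $\cE(\mu)\le C\epsilon_K$. Now \eqref{eq:onestep} proves (i) for any $\delta<\delta_0$.

For (ii), the same bound covers $\ell\le n$, so let $\ell>n$. Apply \eqref{eq:window} with $j=\ell-1-n$ and with $\omega$ equal to the diameter of $\cK$. Some $i\in[\ell-1-n,\ell-2]$ satisfies $\cE(\mu_i)\le C/n$. By \eqref{eq:onestep}, the hypothesis of \eqref{eq:window} then holds for $j=i+1$ with $\omega=C(\log K)^{-\delta_0}$. The corresponding sum includes the index $\ell-1$, so
\[
\cE(\mu_{\ell-1})\le C(\log K)^{-2\delta_0}.
\]
A last application of \eqref{eq:onestep} proves (ii).

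\emph{Step 4: particles.} We argue conditionally on $\ud$, which almost surely lies in the support of $\mu_0$ in the uniform topology. Let $B_\omega=\{\|z-\ud\|_\infty\le\omega\}$. By \eqref{eq:cell}, every $\mu$ on $\cK$ satisfies
\[
\cE(\mu)\le C(\omega^2+\epsilon_K)-\sigma^2\log\mu(B_\omega).
\]
Suppose that, for every $\omega>0$, $\mu_\ell^N(B_\omega)$ converges in probability to a positive number. For $\ell=0$ this is the law of large numbers. Then $\cE(\mu_\ell^N)\to0$ in probability, and \eqref{eq:onestep} gives $(\cT\mu_\ell^N)(B_\omega)\to1$ for every $\omega$. The same follows for $\mu^N_{\ell+1}$ by Markov's inequality. Induction on $\ell$ completes the proof.
\end{proof}

\section{The Gaussian Case}\label{sec:gauss}

The first iterate $\mu_1$ differs from the enhanced error posterior \eqref{eq:eem} only in that the law of the model error is not replaced by a Gaussian. In this section we show that this replacement destroys consistency. Here $f$ may be any continuous affine map from $C(\overline\Omega)$ to $\R^{K\times K}$, with linear part $\mB$. Subsection \ref{ssec:sat} states the result and reduces it to an inequality, which is proved in Subsection \ref{ssec:non}.

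\subsection{Saturation of the Posterior}\label{ssec:sat}

We also consider the fully Gaussian iteration. Let $\hat\mu_0$ be the unconditioned law of $U|_{\overline\Omega}$. Define $\hat\mu_{\ell+1}$ by \eqref{eq:eem}, with the prior $\hat\mu_0$ and with $\overline m,\mS$ computed under $\hat\mu_\ell$. The affine model may be changed at each step.

\begin{theorem}\label{thm:gauss}
Let Assumptions \ref{ass} hold. The following bounds are uniform in $K$, $\sigma>0$, the data and the affine models.
\begin{enumerate}[(i)]
\item Let $h$ be a basis wavelet supported in $\Omega$, and let $|\langle u,h\rangle|\le T$ be the constraint which $\mu_0$ places on its coefficient. Under \eqref{eq:eem}, the variable $t=\langle u,h\rangle$ has density at most $C_h/(T-|t|)$. Consequently, for $\mu_0$-almost every $\ud$, the posterior probability of $\{\|u-\ud\|_\infty\le\omega\}$ is at most $C(\ud)\,\omega$ for all $\omega>0$.
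\item If the means of $\hat\mu_0,\dots,\hat\mu_{\ell-1}$ have $C^\beta$ norm at most $R$, then for every nonzero $\varphi\in L^2(\Omega)$ the variance of $\langle u,\varphi\rangle$ under $\hat\mu_\ell$ is at least $c(\ell,R,\varphi)>0$.
\end{enumerate}
\end{theorem}

The reason is that no linear combination of measurements can be both sensitive to the interior and almost affine in $u$. The precise statement is as follows.

\begin{proposition}\label{prop:non}
Let $\mu,\mu'$ be probability measures on $C^\beta$, with $\|u\|_{C^\beta}\le R$ for $\mu'$-almost every $u$. Suppose that for each compact $E\subset\Omega$ there is $c_E>0$ such that
\begin{equation}\label{eq:shift}
\int|g(u+h)|\,\mu'(du)\le C_0\|g\|_{L^2(\mu)}
\end{equation}
for all measurable $g$ and all $h$ supported in $E$ with $\|h\|_{C^\kappa}\le c_E$. Then, for every $L(u)=\sum_{j,k\le K}L_{jk}F_{jk}(u)$, every continuous affine functional $a$, and every $h\in C^\kappa$ supported in $E$,
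\[
|a(h)-a(0)|\le C_E\|h\|_{C^\kappa}\|L-a\|_{L^2(\mu)}.
\]
The constant $C_E$ does not depend on $K$, $L$ or $a$. It depends on the measures only through $R$ and the constants in \eqref{eq:shift}.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Suppose that $\mu$ satisfies the hypothesis of the proposition, and that $\overline m,\mS$ are computed under $\mu$. For $\xi\in\R^{K\times K}$, take $L=\xi\cdot F$ and $a=\xi\cdot(f+\overline m)$. We get $|\xi\cdot\mB h|\le C_E\|h\|_{C^\kappa}(\xi\cdot\mS\xi)^{1/2}$. The choice $\xi=(\mS+\sigma^2\mI)^{-1}\mB h$ gives
\begin{equation}\label{eq:info}
\big|(\mS+\sigma^2\mI)^{-1/2}\mB h\big|\le C_E\|h\|_{C^\kappa}.
\end{equation}
To verify \eqref{eq:shift} we use the Cameron--Martin formula and the Cauchy--Schwarz inequality. For a Gaussian variable $V$ and a shift $h$ of Cameron--Martin norm at most one, they give $\mathbb E|g(V+h)|\le e^{1/2}(\mathbb E\,g(V)^2)^{1/2}$.

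(i) Let $\mu=\mu_0$, and define $\mu'$ in the same way with radius $R_0/2$. If $\|h\|_{C^\kappa}$ is small, then $\|h\|_*\le R_0/2$ and $\|h\|_U\le1$. Applying the last inequality to $g\mathbf 1_{\{\|\cdot\|_*\le R_0\}}$ proves \eqref{eq:shift}, so \eqref{eq:info} holds.

Now let $h$ be the given wavelet, and condition on $U'$ in \eqref{eq:line}. Moving along $h$ changes no other wavelet coefficient. The conditional posterior density $\pi$ of $t$ is therefore a Gaussian density restricted to $[-T,T]$, and its precision is at most $C_h$ by \eqref{eq:info}. For $0\le t'\le T-|t|$,
\[
\pi(t+t')+\pi(t-t')\ge2\sqrt{\pi(t+t')\pi(t-t')}\ge2e^{-C_hT^2/2}\pi(t).
\]
Integration in $t'$ gives the density bound, which persists after averaging over $U'$. The last assertion follows since $|\langle\ud,h\rangle|<T$ almost surely.

(ii) Let $\|\cdot\|_{(j)}$ be the Cameron--Martin norm of $\hat\mu_j$. With $\mB_j,\mS_j$ denoting the operators used at step $j$,
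\[
\|h\|_{(j+1)}^2=\|h\|_{(0)}^2+\big|(\mS_j+\sigma^2\mI)^{-1/2}\mB_jh\big|^2 .
\]
We show by induction on $j\le\ell$ that $\|h\|_{(j)}\le C_{j,E}\|h\|_{C^\kappa}$ for every compact $E\subset\Omega$ and all $h$ supported in $E$. This is clear for $j=0$. The covariance of $\hat\mu_j$ is dominated by that of $\hat\mu_0$, so by Jensen's inequality a centered draw from $\hat\mu_j$ has expected $C^\beta$ norm at most $\mathbb E\|U\|_{C^\beta}$. For $j<\ell$, a fixed ball of $C^\beta$ thus has $\hat\mu_j$-probability at least $1/2$. Let $\mu'$ be $\hat\mu_j$ conditioned to that ball. The induction hypothesis gives \eqref{eq:shift} with $\mu=\hat\mu_j$, and \eqref{eq:info} completes the inductive step.

Finally, fix $h\in C_c^\infty(\Omega)$ with $\langle h,\varphi\rangle\ne0$. The variance in question is at least $\langle h,\varphi\rangle^2/\|h\|_{(\ell)}^2$.
\end{proof}

\subsection{The Size of the Nonlinearity}\label{ssec:non}

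\begin{proof}[Proof of Proposition \ref{prop:non}]
Put $\epsilon=\|L-a\|_{L^2(\mu)}$, and write $\mathbb E'$ for the integral over $u\sim\mu'$. We may assume that $(L_{jk})$ is symmetric. Define
\[
H(x,y)=\sum_{j,k}L_{jk}\nabla v_u^{e_j}(x)\otimes\nabla v_u^{e_k}(y).
\]
Let $\cG X=\nabla v$, where $v\in H_0^1(\Omega)$ solves $\nabla\cdot(\gamma\nabla v)=\nabla\cdot X$. This operator is bounded on $L^2$, and off the diagonal it has the kernel $\cG(x,y)=\nabla_x\nabla_yG_u(x,y)$, where $G_u$ is the Green function.

By a partition of unity, we may suppose that $h$ is supported in a ball $B_{r_0/4}$ whose concentric ball $B_{r_0}$ is compactly contained in $\Omega$. By \eqref{eq:dipole}, we may take $r_0$ so small that $|\cG(x,y)|\ge1$ for $x\neq y$ in $B_{r_0}$. The main task is to bound the finite quantity
\[
\cN(r)=\sup_{x,y\in B_r}\mathbb E'|H(x,y)|
\]
by a multiple of $\epsilon$. Fix $r_0/4\le r<r'\le r_0$, and let $\Delta=r'-r$ and $B=B_{r+\Delta/2}$. Let $\|H\|$ be the infimum of $\sum_i\|X_i\|_{C^{0,\alpha}(B)}\|Y_i\|_{C^{0,\alpha}(B)}$ over finite representations $H=\sum_iX_i\otimes Y_i$ on $B\times B$. For a bounded operator $T$ on $L^2(B;\R^d)$, the pairing $\langle H,T\rangle=\sum_i\langle X_i,TY_i\rangle$ is at most $C\|T\|\|H\|$ in absolute value.

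\emph{Step 1: interior regularity.} We claim that
\begin{equation}\label{eq:proj}
\mathbb E'\|H\|\le C\Delta^{-C}\cN(r').
\end{equation}
Choose balls $B\subset B'\subset B''\subset B_{r'}$ with equally spaced radii. In each variable $H$ is the gradient of a solution, so interior estimates give
\[
\sup_{B''\times B''}|H|\le C\Delta^{-C}\|H\|_{L^1(B_{r'}\times B_{r'})}.
\]
Diagonalize $H=\sum_i\lambda_iX_i\otimes X_i$ on $B''$, where the $X_i$ are gradients of solutions and are orthonormal in $L^2(B'')$. Each $|\lambda_i|$ is at most $C\sup_{B''\times B''}|H|$. On gradients of solutions in $L^2(B'')$, evaluation at a point of $B'$ has norm at most $C\Delta^{-C}$. Bessel's inequality gives $\sum_i|X_i|^2\le C\Delta^{-C}$ on $B'$, and hence
\[
\sum_i\|X_i\|_{C^{0,\alpha}(B)}^2\le C\Delta^{-C}\sum_i\|X_i\|^2_{L^2(B')}\le C\Delta^{-C}.
\]
Taking expectations proves \eqref{eq:proj}.

\emph{Step 2: mixed differences.} Let $h'$ be supported in $B$ and small in $L^\infty$, and put $q=\gamma(e^{h'}-1)$. Then $\nabla v^g_{u+h'}=(\mI+\cG q)^{-1}\nabla v_u^g$, so \eqref{eq:ale} gives
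\begin{equation}\label{eq:born}
L(u+h')-L(u)=\sum_{i\ge0}(-1)^i\langle H,q(\cG q)^i\rangle .
\end{equation}
Let $2\le n\le4$, and let $x_1,\dots,x_n\in B_{r+\Delta/4}$ have mutual distances at least $\rho_2$, where $\rho_2\le c\Delta$. Denoting the Frobenius product by a colon, define
\[
D=\sum_\pi H(x_{\pi(1)},x_{\pi(n)}):\big[\cG(x_{\pi(1)},x_{\pi(2)})\cdots\cG(x_{\pi(n-1)},x_{\pi(n)})\big],
\]
where $\pi$ runs over all permutations. Let $h_i$ be a nonnegative smooth bump of integral one and radius $\rho_3\le\rho_2/4$, centered at $x_i$. Consider
\[
\Gamma=\sum_{I\subset\{1,\dots,n\}}(-1)^{n-|I|}L\Big(u+t\sum_{i\in I}h_i\Big).
\]
This difference annihilates affine functionals. By \eqref{eq:shift}, $\mathbb E'|\Gamma|\le C\epsilon$ whenever $0<t\le c\rho_3^{d+\kappa}$.

On the other hand, insert \eqref{eq:born} with $q=\sum_{i\in I}q_i$, where $q_i=\gamma(e^{th_i}-1)$. Only the products which contain every $q_i$ survive in $\Gamma$. Those with exactly $n$ such factors correspond to permutations. The longer ones contribute $O((t\rho_3^{-d})^{n+1}\|H\|)$, and replacing $q_i$ by $t\gamma h_i$ causes an error of the same size. Freezing $H$, $\cG$ and $\gamma$ at the points $x_i$, we get
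\[
t^{-n}\Gamma=(-1)^{n-1}\gamma(x_1)\cdots\gamma(x_n)D+O\big((t\rho_3^{-C}+\rho_3^\alpha\rho_2^{-C})\|H\|\big).
\]
We choose first $\rho_3$ and then $t$ as sufficiently high fixed powers of $\rho_2$. This gives
\begin{equation}\label{eq:D}
\mathbb E'|D|\le C\rho_2^{-C}\epsilon+C\rho_2\,\mathbb E'\|H\| .
\end{equation}

\emph{Step 3: recovering the matrix $H$.} Choose finitely many unit vectors $\omega$ such that $\mI$ and the matrices $\mI-d\,\omega\otimes\omega$ span the symmetric matrices. Call this spanning set $\mathcal M$. For all $d\times d$ matrices $X,Y$,
\begin{equation}\label{eq:alg}
|X||Y|\le C\sum_{M_1,M_2\in\mathcal M}|X:M_1YM_2| .
\end{equation}
Indeed, if the right side vanishes, then testing with symmetric matrices of rank one gives $(\xi^{\mathsf T}X\xi')(\xi^{\mathsf T}Y\xi')=0$ for all vectors $\xi,\xi'$. So $X=0$ or $Y=0$, and \eqref{eq:alg} follows by homogeneity and compactness.

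Let $x,y\in B_r$ with $|x-y|\ge\rho_1$, where $4\rho_2\le\rho_1\le c\Delta$. Associate with $M_1=\mI$ the single point $x$, and with $M_1=\mI-d\,\omega\otimes\omega$ the pair $x,x+\rho_2\omega$. Do the same for $M_2$ at $y$. Form $D$ from these points, and let $j\in\{0,1,2\}$ be the number of pairs. There are $2^{j+1}$ permutations in which the members of every pair are adjacent, and every other permutation has fewer factors of size $\rho_2^{-d}$. By \eqref{eq:dipole} and the symmetry of $H$ and $\cG$,
\[
\rho_2^{dj}D=\vartheta\;H(x,y):M_1\cG(x,y)M_2+O\big(\rho_2^{\alpha/2}\rho_1^{-C}\|H\|\big).
\]
Here $\vartheta$ is $2^{j+1}$ times one factor $1/(|\mathbb S^{d-1}|\gamma)$ for each pair, so $\vartheta\ge c$. We take $\rho_2$ to be a high fixed power of $\rho_1$. Combining \eqref{eq:D}, \eqref{eq:alg} and $|\cG|\ge1$, we obtain
\[
\mathbb E'|H(x,y)|\le C\rho_1^{-C}\epsilon+C\rho_1^\alpha\,\mathbb E'\|H\| .
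\]
The same bound holds when $|x-y|<\rho_1$, because moving $y$ to a point of $B_r$ at distance $\rho_1$ from $x$ changes $H$ by at most $C\rho_1^\alpha\|H\|$.

\emph{Step 4: absorption.} Insert \eqref{eq:proj} and choose $\rho_1=c\Delta^{C}$, with $c$ small and $C$ large. We find that
\[
\cN(r)\le\tfrac12\cN(r')+C(r'-r)^{-C}\epsilon,\qquad r_0/4\le r<r'\le r_0 .
\]
Since $\cN$ is bounded, the standard iteration lemma \cite[Chapter V, Lemma 3.1]{Gia} removes the first term on the right and gives $\cN(r_0/2)\le C\epsilon$.

Now use \eqref{eq:proj} with $r=r_0/4$ and $r'=r_0/2$, together with \eqref{eq:born}. They give $\mathbb E'|L(u+h)-L(u)|\le C\epsilon$ for $\|h\|_{C^\kappa}\le c$. By \eqref{eq:shift}, replacing $L$ by $a$ in this expression costs at most $2C_0\epsilon$. Thus $|a(h)-a(0)|\le C\epsilon$ for such $h$, and the result follows by scaling.
\end{proof}

\section{Conclusions}\label{sec:conc}

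For the Calder\'on problem with a conditioned Whittle--Mat\'ern prior, treating the linearization error as independent noise does not prevent recovery of the truth, at any contrast. Keeping only the mean and covariance of that noise does prevent it. The information lost in the Gaussian approximation includes a multiplicative relation between high frequency measurements at distant boundary points. For a typical draw from the prior, such relations determine the whole DN map.

Our results concern the information retained by each error model, and make no claim about computational cost. They use the continuum model, a bounded prior, and roughness up to the boundary, so they do not cover a fixed number of electrodes or conductivities which are constant near $\pO$. In $\cT\mu^N_\ell$ the mixture components are weighted by their evidence. The implementation with equal weights in \cite[Section 4.3]{CDSS} is a different recursion, to which Theorem \ref{thm:cons} does not apply. It remains open whether that theorem holds for the unconditioned Gaussian prior, and how the Gaussian iteration behaves when the number of updates grows as the noise decreases.

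\appendix
\section{Elliptic Estimates}

All bounds below are uniform over $\|u\|_{C^\beta}\le R$. The Dirichlet Green function satisfies $|\nabla_yG_u(z,y)|\le C|z-y|^{1-d}$; see \cite{GW,DM}. Put
\[
P_u(z,y)=-\gamma(y)\partial_{\bn(y)}G_u(z,y),\qquad k_u(x,y)=-\gamma(x)\partial_{\bn(x)}P_u(x,y).
\]
Then $v_u^g(z)=\int P_u(z,\cdot)g\,dS$, and $\Lambda_ug(x)=-\int k_u(x,\cdot)g\,dS$ for $x$ outside the support of $g$. The kernel $k_u$ is symmetric, and it is positive by the boundary point lemma for H\"older coefficients \cite{ApN}. Schauder's estimates give
\[
|\nabla_z\nabla_yG_u(z,y)|\le C|z-y|^{-d},\qquad k_u(x,y)\le C|x-y|^{-d},
\]
together with the corresponding scaled $C^\beta$ bounds for these kernels and for $P_u$ in each variable. In particular,
\[
|k_u(x,y)-k_u(x',y)|\le C|x-x'|^\alpha|x-y|^{-d-\alpha}\qquad\text{if }|x-x'|\le|x-y|/4 .
\]
For $u=0$ the scaled bounds hold for derivatives of every order. Moreover $k_0(x,y)\ge c|x-y|^{-d}$, since $P_0(z,y)$ is comparable to $\operatorname{dist}(z,\pO)|z-y|^{-d}$ \cite{Kra}.

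On compact subsets of $\Omega$, with $\omega=(x-y)/|x-y|$, we have
\begin{equation}\label{eq:dipole}
\nabla_x\nabla_yG_u(x,y)=\frac{\mI-d\,\omega\otimes\omega+O(|x-y|^{\alpha/2})}{|\mathbb S^{d-1}|\,\gamma(y)\,|x-y|^d}.
\end{equation}
To see this, freeze the coefficient at $y$:
\[
\nabla_yG_u(x,y)-\frac{\nabla_yG_0(x,y)}{\gamma(y)}=\int_\Omega\Big(1-\frac{\gamma(z)}{\gamma(y)}\Big)\nabla_zG_u(x,z)\cdot\nabla_z\nabla_yG_0(z,y)\,dz .
\]
The right side is $O(|x-y|^{1-d+\alpha/2})$. Schauder's estimate on $B(x,|x-y|/2)$ then bounds its gradient in $x$ by $C|x-y|^{\alpha/2-d}$, which gives \eqref{eq:dipole}.

\begin{lemma}\label{lem:kernel}
Let $r>0$ be small, and suppose that $|k_u(x,y)-k_{u'}(x,y)|\le\epsilon$ whenever $|x-y|\ge r$. Then $\|\Lambda_u-\Lambda_{u'}\|_{1/2}\le C(\epsilon+r^{\alpha/2})$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:diag}
|k_u(x,y)-\gamma(x)k_0(x,y)|\le C|x-y|^{\alpha/2-d}.
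\end{equation}
Let $t=|x-y|$ be small, and use the bumps $g_x,g_y$ at the scale $\rho=t^2$. The kernel bounds and the rescaled boundary gradient estimate give $|\nabla v_u^{g_x}(z)|\le C(\rho+|z-x|)^{-d}$. Hence
\[
\langle(\Lambda_u-\gamma(x)\Lambda_0)g_x,g_y\rangle=\int_\Omega(\gamma-\gamma(x))\nabla v_u^{g_x}\cdot\nabla v_0^{g_y}=O\big(t^{\alpha-d}\log(1/t)\big).
\]
By H\"older continuity, the left side is $\gamma(x)k_0(x,y)-k_u(x,y)+O(t^{\alpha-d})$. This proves \eqref{eq:diag}.

Applying \eqref{eq:diag} at $|x-y|=r$ shows that $|e^u-e^{u'}|\le C(\epsilon+r^{\alpha/2})$ on $\pO$. Applying it for $|x-y|<r$, and using the hypothesis elsewhere, we get
\begin{equation}\label{eq:rel}
|k_u-k_{u'}|\le C(\epsilon+r^{\alpha/2})\,k_0
\end{equation}
everywhere off the diagonal.

Finally we use Douglas's formula: for smooth real $g$,
\[
2\langle\Lambda_ug,g\rangle=\iint k_u(x,y)\,(g(x)-g(y))^2\,dS\,dS .
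\]
To verify it, note that $(g-g(x))^2$ is a limit in $C^{1+\alpha/2}$ of its cutoffs vanishing near $x$. By Schauder's estimate and $\Lambda_u1=0$,
\[
\Lambda_u(g^2)(x)-2g(x)\Lambda_ug(x)=-\int k_u(x,y)(g(y)-g(x))^2\,dS(y),
\]
and integration in $x$ gives the formula. Together with \eqref{eq:rel}, it bounds $|\langle(\Lambda_u-\Lambda_{u'})g,g\rangle|$ by $C(\epsilon+r^{\alpha/2})\langle\Lambda_0g,g\rangle$. The lemma follows by polarization.
\end{proof}

\begin{lemma}\label{lem:lin}
If $\|h\|_{C^\beta}\le R$ and $\|\mA h\|_s\le\epsilon\le1/2$, then $\|h\|_\infty\le C|\log\epsilon|^{-\alpha/(d+2)}$.
\end{lemma}

\begin{proof}
We follow Calder\'on \cite{Cal}. Given $\xi\in\R^d$, choose $\xi'\perp\xi$ with $|\xi'|=|\xi|$. The functions $e^{(-i\xi\pm\xi')\cdot z/2}-1$ are harmonic, and their traces have $H^s$ norm at most $C|\xi|e^{C|\xi|}$. The product of their gradients is $-\frac12|\xi|^2e^{-i\xi\cdot z}$. Extending $h$ by zero, we get $|\hat h(\xi)|\le C\min(1,\epsilon e^{C|\xi|})$.

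Given $z\in\overline\Omega$, test $h$ against a mollifier of small radius $t$ supported in $\Omega\cap B(z,Ct)$. Splitting the Fourier integral at $|\xi|=T$ gives
\[
|h(z)|\le C\big(t^\alpha+\epsilon e^{CT}+t^{-d-1}T^{-1}\big).
\]
For small $\epsilon$, choose $T=c|\log\epsilon|$ and $t=T^{-1/(d+2)}$.
\end{proof}

\end{document}
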